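# Matroid Coflow Scheduling to Minimize Flow Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline preemptive scheduling with release times when the tasks that run together must be independent in a matroid. The objective is total flow time, and no speed augmentation is allowed. For unweighted jobs with one task each, we give a randomized polynomial-time $O(\log^2 n\,(\log\log n)^3)$-approximation for every matroid, where $n$ is the number of tasks. If jobs have up to $g$ tasks and their weights differ by a factor of at most $W$, the ratio grows by a factor of $gW$. We show that a polynomial dependence on each of $g$ and $W$ is necessary, even for transversal matroids, unless NP has randomized quasi-polynomial-time algorithms.

**2012 ACM Subject Classification** Theory of computation → Scheduling algorithms

**Keywords and phrases** Coflow Scheduling, Matroid Scheduling, Flow Time, Random Perturbation

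## 1 Introduction

Chowdhury and Stoica [8] proposed the coflow as the unit in which a cluster application describes its communication. It is a batch of transfers that becomes useful only when the last one is done. Im, Moseley, Pruhs and Purohit [16] observed that when data is gathered at a common sink, the sets of transfers that a network can carry together form a matroid. For every matroid they gave a $(2+\epsilon)$-approximation for total weighted completion time.

Completion time is measured from time zero. The user of a running system experiences *flow time*, which is measured from the job's arrival. A constant-factor guarantee for the first says almost nothing about the second, since it lets a job that arrives at time $t$ wait for another $t$ steps. To our knowledge, all previous nontrivial flow time guarantees for general matroids give the algorithm a faster system than the optimum. This paper asks what can be achieved at equal speed.

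We use the model of [16]. Each job $j\in J$ has an integer release time $r_j\ge0$, a weight $w_j>0$ and its own set $U_j$ of tasks. Task $e$ has an integer length $p_e\ge1$. A loopless matroid $\mathcal M$ on the set $U$ of all tasks is given by an independence oracle. We write $n=|U|$, and assume $n\ge4$.

Slot $t$ is the interval $[t,t+1)$. A schedule $\sigma$ chooses a set $\sigma_t\subseteq U$ for every slot so that:

- each $\sigma_t$ is independent in $\mathcal M$, and
- each task $e\in U_j$ appears in exactly $p_e$ slots, none of them earlier than slot $r_j$.

Job $j$ completes at the end $C_j$ of the last slot that contains one of its tasks. Its flow time is $F_j=C_j-r_j$. We minimize $\sum_jw_jF_j$ and denote the minimum by OPT.

Even with one task per job, the model covers many environments.

- **Identical machines and restricted assignment**, with migration, correspond to uniform and transversal matroids.
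- **Aggregation or dissemination in a network** corresponds to a gammoid [16].
- **Identical machines with one exclusive resource per job** [19] correspond to a truncated partition matroid.
- **Maintenance of links in a network that must stay connected** corresponds to a cographic matroid [6].

### 1.1 Our Contributions

Let $B=\sum_{e}p_e$. Our main result is the following.

▶ **Theorem 1.** *Suppose that every job has one task and weight one. For every fixed $\epsilon>0$ there is a randomized algorithm with expected polynomial running time that, for any matroid, always returns a schedule of total flow time at most*
$$(1+\epsilon)\,\mathrm{OPT}+O\big(\log^2 n\,(\log\log n)^3\big)\cdot B .$$
*One factor of $\log n$ can be replaced by $\log 2P$, where $P$ is the ratio of the largest length to the smallest.*

Here $B\le\mathrm{OPT}$, so this is an $O(\log^2n\,(\log\log n)^3)$-approximation. The additive form says more in a congested system. If the optimal average flow time exceeds the average length by a large enough polylogarithmic factor, the schedule is within $1+2\epsilon$ of optimal.

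For general coflows, we treat every task as a separate job of weight one. If a job has at most $g$ tasks, the flow times of its tasks sum to between $F_j$ and $gF_j$. This gives the next bound.

▶ **Corollary 2.** *If every job has at most $g$ tasks and $W=\max_jw_j/\min_jw_j$, then total weighted flow time has a randomized $O(gW\log^2n\,(\log\log n)^3)$-approximation for every matroid.*

This reduction is crude, but neither loss can be made polylogarithmic.

▶ **Theorem 3.** *There is a constant $c>0$ such that, for every fixed $k$, no randomized polynomial-time algorithm has approximation ratio $O((gW)^c\log^kn)$, unless NP has randomized quasi-polynomial-time algorithms. This holds for transversal matroids, both when $W=1$ and when $g=1$.*

Under this complexity assumption, the best possible ratio is therefore $(gW)^{\Theta(1)}$, up to polylogarithmic factors. We do not determine the exponent or the best power of $\log n$, and we do not derandomize the algorithm.

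The rounding in [16] slows down a fractional schedule. This also stretches the time before a job arrives, so it does not bound flow time. We start instead from a schedule that minimizes fractional flow time. Its weakness is that it may leave many jobs almost finished for a long time.

To repair this, we perturb the cost function of each job independently at random and optimize again. The dual solution assigns prices, and every job runs only in slots that are cheapest for it. If the prices were fixed in advance, a random perturbation would rarely leave a job with two cheapest slots far apart. The prices, however, depend on all the perturbations.

The central step shows that the prices are approximately determined by a short *sketch*. There are so few sketches that a union bound removes the dependence. As a result, at least half of the jobs have flow time close to their fractional flow time. We freeze these jobs and repeat on the others.

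### 1.2 Related Results

On $m$ identical machines, Leonardi and Raz [20] showed that SRPT is an $O(\log\min\{P,n/m\})$-approximation for total flow time. The results closest to ours are the $O(\log P)$-approximation of Garg and Kumar [14] for restricted assignment and the $O(\log n\log P)$-approximation of Bansal and Kulkarni [3] for unrelated machines. Bansal, Rohwedder and Svensson [4] related the latter problem to prefix discrepancy.

On machines, these bounds are better than Theorem 1. The roundings in [3, 4, 14] control the backlog of each machine separately, and a general matroid offers no such decomposition. Theorem 1 nevertheless matches the bound of [3] up to $(\log\log n)^3$. Working offline is necessary, since restricted assignment already has no online algorithm with bounded competitive ratio [14]. On one machine, weighted flow time has a PTAS [1].

With extra speed, weighted flow time for single-task jobs on a matroid has constant-competitive online algorithms. Speed $e+\epsilon$ [15], and later $2+\epsilon$ [17], was shown to suffice without knowledge of the lengths. Speed $1+\epsilon$ suffices with that knowledge [6]. Flow time under matching constraints has also been studied with augmented resources [9, 18]. For recent work on the completion time of coflows, see [7, 21, 24].

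We borrow several ideas. The matroid intersection formulation comes from [16], and the dual is interpreted as a market in [6]. The outer loop, which halves the number of unfixed jobs, follows [3]. Our use of perturbations is related to the isolation lemma [22] and to partial coloring by a random objective [10]. The union bound is in the spirit of sample compression [13].

The proof of Theorem 3 adapts Label Cover reductions for fixed-cost flows [5, 11]. It also uses streams of short jobs, a standard device in flow time lower bounds [14, 20].

### 1.3 Organization

Section 2 sets up notation, and Section 3 describes the linear program and its dual. Section 4 analyzes one round of the algorithm, and Section 5 combines the rounds. Section 6 removes the dependence of the running time on the time horizon, which completes the proof of Theorem 1. Section 7 proves Theorem 3.

## 2 Definitions and Notations

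Until Section 7, every job has weight one and is identified with its only task. We assume that $1/\epsilon$ is an integer and is at least 2. Constants in $O(\cdot)$ may depend on $\epsilon$. Logarithms have base 2, and $x^+=\max\{x,0\}$. The rank function of $\mathcal M$ is $\rho$, and $\operatorname{span}(S)=\{j:\rho(S+j)=\rho(S)\}$.

A *fractional schedule* is a finitely supported family of numbers $y_{j,t}\ge0$ such that $y_{j,t}=0$ for $t<r_j$, $\sum_ty_{j,t}=p_j$, and each vector $(y_{j,t})_j$ lies in the independent set polytope of $\mathcal M$. The *age* of job $j$ in slot $t$ is $t-r_j$. Its fractional flow time is its average age while running:
$$f_j=\frac1{p_j}\sum_t(t-r_j)\,y_{j,t}.$$
Write $f=\sum_jf_j$, and let $f^*$ be the infimum of $f$ over all fractional schedules. In an ordinary schedule $f_j\le F_j$, so $f^*\le\mathrm{OPT}$.

A schedule is *prompt* if $F_j\le B$ for every $j$. For example, running the jobs one at a time in order of release is prompt. Put $T=B+\max_jr_j$. A prompt schedule leaves slot $T$ and all later slots empty.

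For a vector $b\in\mathbb R^J_{\ge0}$ of *bids*, let $\Phi(b)$ be the largest total bid of an independent set. The *price* of job $j$ is
$$\pi_j(b)=\max\Big(\{0\}\cup\big\{\theta>0: j\in\operatorname{span}\{i:b_i\ge\theta\}\big\}\Big).$$
For $Y\subseteq J$, the vector $b^Y$ agrees with $b$ on $Y$ and is zero elsewhere.

▶ **Proposition 4.**

*(a) We have $\pi_j(b)\ge b_j$. If $s\ge0$ and $b_i\le b'_i+s$ for all $i$, then $\pi_j(b)\le\pi_j(b')+s$.*

*(b) If $b_j=0$, then raising $b_j$ to $\beta$ increases $\Phi(b)$ by exactly $(\beta-\pi_j(b))^+$.*

**Proof.** Part (a) follows from the definition, since $\{i:b_i\ge\theta\}\subseteq\{i:b'_i\ge\theta-s\}$.

For (b), the greedy algorithm gives $\Phi(b)=\int_0^\infty\rho(\{i:b_i\ge\theta\})\,d\theta$. The integrand grows by one when $\pi_j(b)<\theta\le\beta$, and is otherwise unchanged. ◀

## 3 Linear Program

The following program reschedules a set $X$ of jobs and leaves the other jobs in place. Let $\sigma$ be a prompt schedule. For $j\in X$, let $c_j$ be a strictly increasing cost function with $c_j(0)=0$. Obtain the matroid $\mathcal M_t$ from $\mathcal M$ by contracting $\sigma_t\setminus X$ and then restricting to $X_t=\{j\in X:r_j\le t\}$. Let $\mathcal P_t$ be its independent set polytope.

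$$
\begin{aligned}
\mathsf{LP}(\sigma,X,c):\qquad \min\ &\sum_{j\in X}\sum_{t=r_j}^{T}c_j(t-r_j)\,y_{j,t}\\
\text{s.t.}\quad&\sum_{t=r_j}^Ty_{j,t}=p_j&&\forall j\in X,&&(1)\\
&(y_{j,t})_{j\in X_t}\in\mathcal P_t&&\forall t\in\{0,\dots,T\}.&&(2)
\end{aligned}
$$

▶ **Lemma 5.** *An integral optimal solution can be found in time polynomial in $T$ and the encoding length of the costs. Together with the sets $\sigma_t\setminus X$, it forms a prompt schedule $\sigma'$.*

**Proof.** The schedule $\sigma$ gives a feasible solution. Consider two matroids on the pairs $(j,t)$. One is the direct sum of the $\mathcal M_t$. The other is the partition matroid that allows $p_j$ pairs for each job $j$. The feasible region is a face of the intersection of their polytopes. This intersection is integral, and a cheapest common independent set of maximum size can be found in polynomial time [25, Chapter 41].

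Suppose that some $j\in X$ runs at age $B$ or more. There are only $B$ units of work, so one of the slots $r_j,\dots,r_j+B-1$ is empty. Moving the last unit of $j$ there lowers the cost, a contradiction. ◀

The same proof works with any horizon larger than $T$. Taking $X=J$ and $c_j(x)=x/p_j$, we can therefore compute a prompt schedule with $f=f^*$.

Let $h_j$, $j\in X$, be optimal Lagrange multipliers for the constraints (1). Once (1) is dualized, the program separates over the slots. By LP duality, for every $t$,
$$\sigma'_t\cap X\ \text{ maximizes }\ \sum_{j\in A}\big(h_j-c_j(t-r_j)\big)\ \text{ over the independent sets }A\text{ of }\mathcal M_t.\tag{3}$$
Define the bid of job $j$ in slot $t$ by
$$b_j(t)=\big(h_j-c_j(t-r_j)\big)^+\ \text{ if } j\in X_t,\qquad b_j(t)=0\ \text{ otherwise}.$$

▶ **Lemma 6.**

*(a) If $j\in\sigma'_t\cap X$, then $\pi_j(b(t))\le h_j-c_j(t-r_j)$. In particular, $b_j(r_j)=h_j\ge0$ for all $j\in X$.*

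*(b) We have $\rho(\{j:b_j(t)>0\})\le|\sigma'_t|$. In particular, $b(T)=0$.*

**Proof.** (a) By (3), $h_j-c_j(t-r_j)$ is nonnegative, since otherwise we could drop $j$. So it equals $b_j(t)$.

Suppose that $\pi_j(b(t))>b_j(t)$. Then $S=\{i:b_i(t)>b_j(t)\}$ spans $j$. The set $\sigma'_t-j$ does not span $j$, so it fails to span some $i\in S$. Then $\sigma'_t-j+i$ is independent, which contradicts (3).

(b) A job with positive bid lies in $\operatorname{span}(\sigma'_t)$, since otherwise adding it would contradict (3). Finally, $\sigma'_T=\emptyset$ and $\mathcal M$ is loopless. ◀

## 4 Rounding

Class $k$ consists of the jobs with $2^k\le p_j<2^{k+1}$. This section proves the following lemma, which describes one round of the algorithm.

▶ **Lemma 7.** *There is a constant $\lambda_0=\lambda_0(\epsilon)$ with the following property. Let $\sigma$ be a prompt schedule, let $X$ be a set of $N\ge1$ jobs of one class, and let $\lambda\ge\lambda_0$ be an integer with $f(\sigma)\le2^\lambda B$. In expected time polynomial in $T$ and $\lambda$, one can find a prompt schedule $\sigma'$ that agrees with $\sigma$ outside $X$, and a number $L=O(\lambda^2B/N)$, such that:*

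*(i) $f(\sigma')\le f(\sigma)+O(\lambda^3B)$;*

*(ii) at least $N/2$ jobs of $X$ satisfy $F_j-1\le(1+3\epsilon)f_j+3L$ in $\sigma'$.*

We call a job *settled* if it satisfies the inequality in (ii). Subsection 4.1 constructs $\sigma'$ and proves (i). Subsection 4.2 builds a sketch of the dual solution, and Subsection 4.3 counts the possible sketches. Subsection 4.4 deduces (ii). Sketches are used only in the analysis.

### 4.1 Constructing the Perturbed Schedule $\sigma'$

Set
$$R=\frac{2\lambda}{\epsilon},\qquad D=2^{12}R,\qquad \eta=\frac{8\lambda B}{N},\qquad L=5D\eta .$$
Choose $\lambda_0\ge5$ so that every $\lambda\ge\lambda_0$ satisfies
$$40\,\lambda DR\le2^\lambda.\tag{4}$$

Define breakpoints by $z_0=0$ and $z_{i+1}=(1+\epsilon)z_i+L$. Let $\varphi$ be the function with $\varphi(z_i)=iL$ for $0\le i\le R$ that is linear between these points and constant after $z_R$. Its slope is always between 0 and 1.

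For each $j\in X$, draw $\xi_j$ independently and uniformly from $\{1/D,2/D,\dots,1\}$. Let $k$ be the class of $X$, put $\kappa_j=2^{k+1}/p_j\in(1,2]$, and define
$$c_j(x)=\kappa_j\big(x+\xi_j\varphi(x)\big).$$
Let $\sigma'$ be the schedule that Lemma 5 gives for $\mathsf{LP}(\sigma,X,c)$. Let $h$ and $b(t)$ be the corresponding multipliers and bids. Each $c_j$ has slope at most 4, so **no bid falls by more than 4 from one slot to the next**.

Divide the LP objective by $2^{k+1}$. The result is $\sum_{j\in X}f_j$ plus a term between 0 and $NLR$. Since $\sigma$ is feasible,
$$f(\sigma')\le f(\sigma)+NLR=f(\sigma)+40\lambda DR\cdot B .$$
This proves (i).

Let $a_j$ be the smallest age at which $j$ runs in $\sigma'$. Then $a_j\le f_j$, and (4) gives
$$\sum_{j\in X}a_j\le f(\sigma')\le2^{\lambda+1}B.\tag{5}$$

### 4.2 Constructing a Sketch

A *sweep* starts with $Y=\emptyset$ and visits the slots $0,\dots,T$ in order. In each slot it may insert jobs of $X\setminus Y$ into $Y$, one at a time. The *gain* from inserting $j$ in slot $t$ is $\big(b_j(t)-\pi_j(b^Y(t))\big)^+$, evaluated just before the insertion.

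▶ **Lemma 8.** *The total gain of any sweep is at most $4B$.*

**Proof.** Follow the potential $\Phi(b^Y(t))$. It starts at zero, and it ends at zero because $b(T)=0$. By Proposition 4(b), each insertion raises it by its gain.

Consider the step from slot $t$ to slot $t+1$. Take an independent set that attains $\Phi(b^Y(t))$ and has only positive bids. By Lemma 6(b) it has at most $|\sigma'_t|$ members. Each of their bids falls by at most 4, so the potential falls by at most $4|\sigma'_t|$. The total gain is therefore at most $4\sum_t|\sigma'_t|=4B$. ◀

We use the following sweep. In slot $t$, as long as some job $j$ has $b_j(t)>\pi_j(b^Y(t))+\eta$, insert one such job. By Proposition 4(a), it is not yet in $Y$.

From now on $Y$ denotes the final set of this sweep. Every insertion gains more than $\eta$, so
$$|Y|\le m,\qquad\text{where } m:=\frac{4B}{\eta}=\frac N{2\lambda}.$$
Prices do not decrease when $Y$ grows. Hence
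$$b_j(t)\le\pi_j(b^Y(t))+\eta\qquad\text{for all }j\in X\text{ and all }t.\tag{6}$$

The *sketch* consists of $Y$ and, for each $i\in Y$, the numbers $\xi_i$ and $\hat h_i=\eta\lfloor h_i/\eta\rfloor$. It determines rounded bids: $\hat b_i(t)=(\hat h_i-c_i(t-r_i))^+$ if $i\in Y$ and $t\ge r_i$, and $\hat b_i(t)=0$ otherwise. These satisfy
$$\hat b_i(t)\le b_i^Y(t)\le\hat b_i(t)+\eta.\tag{7}$$
For every $j\in X$, the sketch thus determines the function
$$\psi_j(x)=\pi_j\big(\hat b(r_j+x)\big),\qquad x\in\{0,\dots,T-r_j\}.$$

▶ **Lemma 9.** *If $j\in X$ runs at age $x$ in $\sigma'$, then $\psi_j(x)+c_j(x)$ is within $2\eta$ of the minimum of $\psi_j+c_j$.*

**Proof.** For any age $x'$, inequalities (6) and (7) and Proposition 4(a) give
$$h_j-c_j(x')\le b_j(r_j+x')\le\psi_j(x')+2\eta .$$
So the minimum is at least $h_j-2\eta$. If $j$ runs at age $x$, then Lemma 6(a) gives
$$\psi_j(x)\le\pi_j(b(r_j+x))\le h_j-c_j(x).$$
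So the value at $x$ is at most $h_j$. ◀

### 4.3 Counting the Sketches

For each outcome of $\xi$, fix one choice of $\sigma'$, $h$ and $Y$. The sketch is then a function of $\xi$.

▶ **Lemma 10.** *As $\xi$ ranges over all outcomes, at most $2^N$ different sketches occur.*

**Proof.** If $m<1$, only the empty sketch occurs. Assume that $m\ge1$. We encode each $\hat h_i$ relative to the price that $i$ meets on arrival.

Order $Y$ by release time, breaking ties by index. Let $Y_{<i}$ be the set of predecessors of $i$, and put
$$q_i=\pi_i\big(b^{Y_{<i}}(r_i)\big),\qquad \hat q_i=\pi_i\big(\hat b^{Y_{<i}}(r_i)\big),\qquad s_i=\frac{\hat h_i}\eta-\Big\lfloor\frac{\hat q_i}\eta\Big\rfloor\in\mathbb Z .$$
The number $\hat q_i$ is determined by the sketch entries of the predecessors of $i$. By induction, $Y$ and the pairs $(\xi_i,s_i)_{i\in Y}$ determine the sketch. By (7) we have $q_i-\eta\le\hat q_i\le q_i$, and so
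$$|s_i|\le|h_i-q_i|/\eta+2 .$$

We bound the two signs of $h_i-q_i$ separately.

- Consider the sweep that inserts each $i\in Y$ in slot $r_i$, in the order above. Its gains are $(h_i-q_i)^+$. By Lemma 8 they sum to at most $4B$.
- Job $i$ runs in slot $t=r_i+a_i$, so $\pi_i(b(t))\le h_i$ by Lemma 6(a). Between slots $r_i$ and $t$, no bid falls by more than $4a_i$. Proposition 4(a) gives $q_i-h_i\le4a_i$.

Together with (5), these bounds yield
$$\sum_{i\in Y}|s_i|\le\frac{4B+4\cdot2^{\lambda+1}B}{\eta}+2m\le2^{\lambda+2}m .$$

We now use the inequality $\sum_{l\le m}\binom Ml\le(eM/m)^m$, which holds for real $0<m\le M$. There are at most $(2e\lambda)^m$ choices of $Y$. Given $Y$, there are at most $(2D)^m$ choices of the $\xi_i$ and of the signs of the $s_i$. With $Z=\lfloor2^{\lambda+2}m\rfloor$, the number of choices of the $|s_i|$ is at most
$$\binom{Z+|Y|}{|Y|}\le\binom{Z+\lfloor m\rfloor}{|Y|}\le\big(e\,2^{\lambda+3}\big)^m .$$
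The product is at most $(32e^2\lambda D\,2^\lambda)^m$. Since $R\ge10$, inequality (4) bounds this by $4^{\lambda m}=2^N$. ◀

### 4.4 Settling Half of the Jobs

Fix a job $j\in X$ and any function $\psi:\{0,\dots,T-r_j\}\to\mathbb R$. Call a value $\zeta\in\{1/D,\dots,1\}$ *ambiguous for $\psi$* if, for some $i\in\{1,\dots,R-1\}$, the function
$$x\mapsto\psi(x)+\kappa_j\big(x+\zeta\varphi(x)\big)$$
comes within $2\eta$ of its minimum both at some $x\le z_i$ and at some $x\ge z_{i+1}$.

▶ **Lemma 11.** *At most $R$ values are ambiguous for $\psi$.*

**Proof.** Suppose that $\zeta<\zeta'$ are ambiguous with the same index $i$. Take a near-minimizer $x\le z_i$ for $\zeta$ and a near-minimizer $x'\ge z_{i+1}$ for $\zeta'$. Compare $x$ with $x'$ under $\zeta$, compare $x'$ with $x$ under $\zeta'$, and add the two inequalities. This gives
$$\kappa_j(\zeta'-\zeta)\big(\varphi(x')-\varphi(x)\big)\le4\eta .$$
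The left side is at least $L/D=5\eta$, a contradiction. So each index accounts for at most one value. ◀

**Proof of Lemma 7.** It remains to obtain (ii). Fix one of the sketches counted in Lemma 10. It fixes all the functions $\psi_j$. The events "$\xi_j$ is ambiguous for $\psi_j$" are then independent, and each has probability at most $R/D=2^{-12}$. The probability that at least $N/4$ of them occur is at most $2^N\cdot2^{-12N/4}=4^{-N}$.

By a union bound, with probability at least $1-2^{-N}\ge1/2$, fewer than $N/4$ of these events occur for *every* sketch. This includes the sketch produced by the actual outcome $\xi$. Assume that this happens.

Since $(1+\epsilon)^{1/\epsilon}\ge2$ and $L\ge B/N$, we have
$$z_{R-1}\ge L(1+\epsilon)^{R-2}\ge4^{\lambda-1}L\ge2^{\lambda+3}B/N .$$
By (5), at most $N/4$ jobs of $X$ have $a_j\ge z_{R-1}$.

Now let $j$ be an unsettled job with $a_j<z_{R-1}$. Choose $i\le R-1$ with $z_{i-1}\le a_j<z_i$. Then
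$$z_{i+1}=(1+\epsilon)^2z_{i-1}+(2+\epsilon)L\le(1+3\epsilon)f_j+3L<F_j-1 .$$
Job $j$ runs at the ages $a_j$ and $F_j-1$. By Lemma 9, $\xi_j$ is ambiguous for $\psi_j$. There are fewer than $N/4$ such jobs, so at most $N/2$ jobs are unsettled in total.

The algorithm tests (ii) directly. If the test fails, it discards $\sigma'$ and draws $\xi$ again. The expected number of trials is at most two. ◀

## 5 Combining the Rounds

▶ **Proposition 12.** *Consider an instance with at most $n$ jobs and at most $K$ nonempty classes, and let $Q=K(1+\lfloor\log n\rfloor)$. In expected time polynomial in $T$, one can find a prompt schedule of total flow time at most*
$$(1+O(\epsilon))f^*+O\big(Q\log^3(2Q)\big)\,B,$$
*where the constant in $O(\epsilon)$ is absolute.*

**Proof.** Start from a prompt schedule with $f=f^*$, and treat the classes one after another. For each class, let $X$ initially be the whole class. Apply Lemma 7 with the smallest admissible $\lambda$, remove the settled jobs from $X$, and repeat until $X$ is empty.

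There are at most $Q$ rounds, and a removed job never moves again. Prompt schedules have $f\le B^2$, so $\lambda=O(\log 2T)$ throughout.

Let $\bar x$ be the largest value of $f/B$ among the schedules of this sequence. Every round has $\lambda=O(\log(2+\bar x))$. Put $\Delta=CQ\log^3(2+\bar x)$ for a large enough constant $C=C(\epsilon)$. Sum (i) over the rounds, and sum (ii) over the jobs. Since $NL=O(\lambda^2B)$ in each round, we get
$$\bar x\le f^*/B+\Delta,\qquad \sum_jF_j\le(1+3\epsilon)\bar xB+\Delta B .$$

If $\bar x\le Q^2$, then $\Delta=O(Q\log^3(2Q))$. Otherwise
$$\Delta\le C\sqrt{\bar x}\,\log^3(2+\bar x)\le\epsilon\bar x+O(1).$$
In both cases $\Delta\le\epsilon\bar x+O(Q\log^3(2Q))$. Substituting gives
$$\sum_jF_j\le\frac{1+4\epsilon}{1-\epsilon}\,f^*+O\big(Q\log^3(2Q)\big)B .\qquad◀$$

## 6 Arbitrary Processing Times

To prove Theorem 1, we make the horizon polynomial in $n$.

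**Shortening the jobs.** If $p_{\max}\le n^2$, we skip this step. Otherwise let $u=\lceil p_{\max}/n^2\rceil$, so that $un^2\le2B$. Define a coarse instance by
$$p'_j=\lceil p_j/u\rceil\le n^2,\qquad r'_j=\lceil r_j/u\rceil .$$
Its total length $B'$ satisfies $uB'\le3B$.

Given a coarse schedule, repeat every slot $u$ times and discard surplus processing. The result is a schedule for the original instance with $F_j\le u(F'_j+1)$. We output it as a list of intervals, each with one independent set.

Conversely, take an optimal schedule for the original instance. Let coarse slot $s$ be the average of the original slots $(s-1)u,\dots,su-1$. This respects the release times $r'_j$, and it gives job $j$ a total of $p_j/u$ units by slot $C_j/u+1$. For each job, insert one new slot just after its last slot and supply the missing $p'_j-p_j/u<1$ units there.

The result is a fractional schedule in which every age of $j$ is at most $F_j/u+n+1$. The coarse fractional optimum is therefore at most $\mathrm{OPT}/u+n(n+1)$. Together, the two conversions lose an additive $O(un^2)=O(B)$.

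**Removing idle periods.** Now all lengths are at most $n^2$, and their sum is at most $n^3$. Sort the release times, and cut the instance wherever two consecutive ones differ by at least $n^3$. After a translation, each part has horizon at most $n^4$. Prompt schedules for different parts do not overlap, and the fractional optima of the parts sum to at most that of the whole.

Apply Proposition 12 to each part. The number of classes is $K=O(\min\{\log n,\log2P\})$, so $\log(2Q)=O(\log\log n)$. Adding the bounds and rescaling $\epsilon$ proves Theorem 1. ◀

## 7 Hardness for Many Tasks or Unequal Weights

A Label Cover instance consists of a bipartite graph $(V_1,V_2,E)$, alphabets $\Sigma_1$ and $\Sigma_2$, and a map $\phi_e:\Sigma_1\to\Sigma_2$ for each edge. Labels $x$ at $u$ and $y$ at $v$ satisfy the edge $e=uv$ if $\phi_e(x)=y$. The *value* of the instance is the largest fraction of edges that one labeling satisfies. We use the following standard consequence of the PCP theorem and parallel repetition.

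▶ **Theorem 13** ([2, 23]; see [12]). *There is a constant $\gamma>0$ such that a 3CNF formula of size $s$ and an integer $\ell\ge1$ can be mapped in time $s^{O(\ell)}$ to a biregular Label Cover instance with degrees and alphabet sizes $2^{O(\ell)}$. Its value is 1 if the formula is satisfiable, and at most $2^{-\gamma\ell}$ otherwise.*

Take $\ell=\lceil\log s\rceil$ with $s$ large. Let $G$ be the largest integer with $256G^3<2^{\gamma\ell}$. Replacing every vertex of $V_1$ by the same number of copies preserves the value. We may therefore assume that $|V_1|\ge8G|V_2|$, while the degrees $d_1,d_2$ of the two sides remain $2^{O(\ell)}$.

### 7.1 Constructing the Instance

Each task has a set of eligible machines. A set of tasks is independent if it can be matched to distinct eligible machines, so the matroid is transversal.

There are machines $M_u$, $M_{u,x}$ and $M_{v,y}$ for all $u\in V_1$, $x\in\Sigma_1$, $v\in V_2$ and $y\in\Sigma_2$. Let $\mu$ be the number of machines, and put
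$$g=\lceil\mu/|V_2|\rceil=2^{O(\ell)},\qquad S=16gG,\qquad \tau=(|\Sigma_1|d_1+d_2)S .$$

The timeline begins with four periods: phase 1, pause 1, phase 2 and pause 2. Each phase has $\tau$ slots. The *main jobs* are listed below. Each has one task and weight one.

| Job | Released at start of | Length | Eligible machines |
|---|---|---|---|
| $(u,x)$ | phase 1 | $d_1S$ | $M_u,\ M_{u,x}$ |
| $(e,x)$, for $e=uv$ and $x\in\Sigma_1$ | phase 2 | $S$ | $M_{u,x},\ M_{v,\phi_e(x)}$ |
| $(v,y)$ | phase 2 | $d_2S$ | $M_{v,y}$ |

Let $n_0$ be the number of main jobs, and put $\Lambda=4\tau n_0|V_1||V_2|$. Pause $i$ has $\Lambda/|V_i|$ slots.

The machines are *open* in the following slots:

- $M_u$ in the first $(|\Sigma_1|-1)d_1S$ slots of phase 1;
- $M_{u,x}$ in the first $d_1S$ slots of phase 2;
- $M_{v,y}$ in the first $d_2S$ slots of phase 2.

Every other pair $(M,t)$ of a machine and a slot in the four periods is *closed*. For each closed pair we release a unit task at time $t$ that is eligible only on $M$. We call it a *blocker*.

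The two versions of the instance differ only in how blockers form jobs.

- In the unweighted version, the blockers of each slot are grouped into at most $|V_2|$ jobs with at most $g$ tasks each.
- In the single-task version, each blocker is a job of weight $1/g$. Here the weight ratio $W$ takes the value $g$.

The instance has size $s^{O(\ell)}$. The next two lemmas apply to both versions.

### 7.2 Establishing the Gap

▶ **Lemma 14.** *If the value is 1, then $\mathrm{OPT}\le5\Lambda$.*

**Proof.** Let the labels $x_u,y_v$ satisfy all edges. Run every blocker when it is released, and schedule the main jobs as follows.

- In phase 1, $M_u$ runs the jobs $(u,x)$ with $x\ne x_u$.
- In phase 2, $M_{u,x_u}$ runs $(u,x_u)$. Every other $M_{u,x}$ runs its $d_1$ jobs $(e,x)$.
- In phase 2, $M_{v,y_v}$ runs the $d_2$ jobs $(uv,x_u)$. Every other $M_{v,y}$ runs $(v,y)$.
- The jobs $(v,y_v)$ run immediately after pause 2.

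Exactly $|V_i|$ main jobs wait through pause $i$, so the main jobs cost at most $2\Lambda+2\tau n_0$. The blockers cost at most $|V_2|$ per slot, and hence at most $2\Lambda+2\tau|V_2|$ in total. The sum is at most $5\Lambda$. ◀

▶ **Lemma 15.** *If $\mathrm{OPT}\le G\Lambda$, then the value is at least $1/(256G^3)$.*

**Proof.** Fix an optimal schedule and, in each slot, a matching of its tasks to machines. A job is *pending* at time $t$ if $r_j\le t<C_j$. The cost of the schedule is the sum of the pending weight over all integer times. Hence pause $i$ has a slot $t_i$ at whose start the pending weight is at most $G|V_i|$.

Define
$$A_u=\{x:(u,x)\text{ is pending at }t_1\},\qquad A_v=\{y:(v,y)\text{ is pending at }t_2\}.$$
Call $u\in V_1$ *light* if $|A_u|\le2G$. At least half of $V_1$ is light. Call a pair $(e,x)$ with $e=uv$ *consistent* if $u$ is light, $x\in A_u$ and $\phi_e(x)\in A_v$. Let $\Pi$ be the number of consistent pairs. We first show that $\Pi\ge|E|/4$.

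Let $\mathcal Z$ be the following set of machine-slot pairs:

- the slots before $t_2$ on $M_u$ and on $M_{u,x}$, for light $u$ and $x\in A_u$;
- the slots before $t_1$ on $M_{u,x}$, for light $u$ and $x\notin A_u$;
- the slots before $t_2$ on $M_{v,y}$, for $y\notin A_v$.

Let $\nu$ be the number of pairs $(v,y)$ with $y\notin A_v$. The number of open pairs in $\mathcal Z$ is
$$\sum_{u\text{ light}}\big(|\Sigma_1|-1+|A_u|\big)d_1S+\nu d_2S.\tag{8}$$
The blocker of a closed pair in $\mathcal Z$ runs inside $\mathcal Z$ unless its job is pending at $t_1$ or at $t_2$. There are at most $gG(|V_1|+|V_2|)\le2gG|V_1|$ such exceptions. So the main jobs occupy at most (8) plus $2gG|V_1|$ pairs of $\mathcal Z$.

On the other hand, each job $(v,y)$ with $y\notin A_v$ runs entirely inside $\mathcal Z$. So does each of the following jobs, unless it is pending at $t_2$:

- $(u,x)$, for light $u$ and any $x$;
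- $(e,x)$ with $e=uv$, for light $u$ and $x\in A_u$, if the pair is not consistent.

At most $G|V_2|$ of these jobs are pending at $t_2$, and each has length at most $d_1S$. Hence the main jobs occupy at least
$$\sum_{u\text{ light}}\big(|\Sigma_1|+|A_u|\big)d_1S-\Pi S+\nu d_2S-G|V_2|d_1S$$
pairs of $\mathcal Z$. Comparing the two bounds and dividing by $S$ gives
$$\Pi\ge\frac{d_1|V_1|}2-d_1G|V_2|-\frac{|V_1|}8\ge\frac{d_1|V_1|}4=\frac{|E|}4 .$$

At most a $1/(16G)$ fraction of the vertices $v\in V_2$ have $|A_v|>16G^2$. By regularity they meet at most $|E|/(16G)$ edges. Each edge has at most $2G$ consistent pairs. So at least $|E|/8$ consistent pairs have $|A_v|\le16G^2$.

Give each vertex an independent uniform label from its set $A_u$ or $A_v$, and an arbitrary label if that set is empty. Each of these consistent pairs is realized with probability at least $1/(32G^3)$. Distinct pairs on the same edge give disjoint events. The expected number of satisfied edges is therefore at least $|E|/(256G^3)$. ◀

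**Proof of Theorem 3.** By Lemmas 14 and 15 and the choice of $G$, an approximation ratio of $G/5$ suffices to decide whether the formula is satisfiable. We have $G=2^{\Omega(\ell)}$, $g=2^{O(\ell)}$ and $\log n=O(\ell^2)$. For a small enough absolute constant $c>0$ and every fixed $k$, it follows that $g^c\log^kn=o(G)$. An algorithm as in the theorem, for either version, would thus decide 3SAT in randomized time $s^{O(\log s)}$. ◀
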